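# Learning speed under potential-based shaping: A sharp threshold and a counterexample for Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Potential-based shaping preserves optimal policies, and the usual advice is to make the potential resemble the optimal value function $V^*$. We study the limits of this advice for tabular learners with a constant learning rate $\alpha$, on undiscounted tasks with reward $-1$ per step.

When all expected shaped rewards are negative and random exploration is rare enough, we show that Sarsa and Q-learning spend their first $o(1/\alpha)$ steps using actions in inverse proportion to their shaped costs. This yields a sharp threshold for the potentials $cV^*$, $0<c<1$. On deterministic tasks with $n$ states and $k$ actions, greedy Q-learning is guaranteed a polynomial time per trial, uniformly in $\alpha$, if and only if $c\ge 1-1/k$. Below the threshold, the first trial can take $\Omega(\min\{1/\alpha,2^{\Omega(n)}\})$ steps on tasks where the unshaped learner does have that guarantee.

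With stochastic transitions, even $V^*$ itself can do harm. For any fixed $\alpha$ and $0<\varepsilon\le 1/2$, we construct tasks of size polynomial in $m$ on which, with high probability, unshaped $\varepsilon$-greedy Q-learning finds an optimal policy in polynomially many trials. Shaped with $V^*$, it holds a policy almost twice as costly until trial $2^m$.

## 1 Introduction

A shaping reward is added to a task so that the task will be learned sooner. [Ng et al., 1999] showed that the additions guaranteed to preserve optimal policies are those derived from a potential $\Phi$. Their theorem leaves $\Phi$ free, and so raises a second question: How good must a potential be before it can be trusted not to slow learning down?

The same paper offers two suggestions:

- The choice $\Phi=V^*$ makes the shaped value function identically zero, which ought to make learning easy. [Zou et al., 2019] later argued that this choice is optimal for learning efficiency.
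- A potential far from $V^*$ can still help. In their grid-worlds, *half* of an estimate of $V^*$ greatly shortened the early trials.

The second observation is puzzling. Under the halved potential every step is still punished, including steps toward the goal. Design rules that ask for progress to be positively rewarded [Grześ and Kudenko, 2009, Müller and Kudenko, 2025] therefore do not account for it. Shaping is equivalent to initializing the Q-values [Wiewiora, 2003], and [Koenig and Simmons, 1996] bound the time to reach the goal by the total distance those values must travel. But halving that distance gains only a constant factor in such a bound. More recent guarantees for approximate value functions [Golowich and Moitra, 2022, Gupta et al., 2022] concern algorithms redesigned to use the advice, rather than ordinary learners given shaped rewards.

We identify the mechanism by which such potentials guide exploration, and find where it fails. With a small learning rate, the learner imitates a particular random walk. For $\Phi=cV^*$ and $k$ actions, this walk is sure to drift toward the goal when $c\ge 1-1/k$. For every smaller positive $c$ it can be exponentially slower than the unshaped walk, although the potential ranks all actions correctly. We then turn to the first suggestion, and show that in stochastic tasks $V^*$ can be far worse than no shaping, at any fixed learning rate.

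Section 2 fixes the setting. Section 3 states the results and proves the positive ones, and Section 4 applies them to the grid-world of Ng et al. Section 5 discusses their limits. The two lower-bound constructions are in the appendices.

## 2 Preliminaries

### 2.1 Definitions

A **goal task** is an undiscounted MDP with $n$ non-absorbing states, a start state $\bar s$, an absorbing goal $s_0$, and reward $-1$ on every step. Each state has a finite set of actions. In a **$k$-action** task, every state has exactly $k\ge2$.

We assume that the goal can be reached from every state. Unlike Ng et al., we allow improper policies. These have infinite cost with or without shaping, so policy invariance still holds.

It is convenient to work with costs. Let $d(s)=-V^*(s)$ be the least expected number of steps to the goal, and write $\Phi=-h$, with $h(s_0)=0$. The **shaped cost** of a transition from $s$ to $s'$ is
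$$\xi=1+h(s')-h(s),$$
and $\delta(s,a)$ denotes its expectation under action $a$.

### 2.2 Shaped learners

The learner keeps a table $x(s,a)$ of negated Q-values, initially zero. Let $x(s)=\min_a x(s,a)$ and $x(s_0)=0$. **Q-learning** with rate $\alpha\in(0,1]$ makes the update
$$x(s,a)\leftarrow(1-\alpha)x(s,a)+\alpha\,(\xi+x(s')).\tag{1}$$
**Sarsa** first chooses its next action $a'$, and uses $x(s',a')$ in place of $x(s')$.

An **$\varepsilon$-greedy** learner picks a uniformly random action with probability $\varepsilon$. Otherwise it picks uniformly among the actions with the smallest entry. It is **greedy** if $\varepsilon=0$. A **trial** runs from $\bar s$ to the goal, and the table is kept between trials. We write $G_t$ for the number of trials completed in the first $t$ steps.

Put $q(s,a)=x(s,a)+h(s)$ and $v(s)=\min_a q(s,a)$. As observed by [Wiewiora, 2003], update (1) is equivalent to
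$$q(s,a)\leftarrow(1-\alpha)q(s,a)+\alpha\,(1+v(s')),\qquad\text{initially } q(s,a)=h(s).\tag{2}$$
We call $1+v(s')$ the **target**, and $1+v(s')-q(s,a)$ the **residual**. The next lemma is the argument of [Koenig and Simmons, 1996], with a general learning rate.

**Lemma 1** *Consider a deterministic task in which $h\ge0$ and all residuals are initially nonnegative. Under any sequence of updates (2), residuals stay nonnegative, entries never decrease, and $q(s,a)\le 1+d(s')$. For greedy Q-learning on such a $k$-action task,*
$$t\le n(G_t+1)+2kn(n+1)/\alpha.\tag{3}$$

**Proof:** Updating a pair with residual $\rho\ge0$ raises its entry by $\alpha\rho$. Its own residual is then at least $(1-\alpha)\rho$, and the other residuals can only grow. Applying $v(s)\le 1+v(s')$ along a shortest path gives $v\le d\le n$.

A greedy step $j$ has residual $\rho_j=1+v(s')-v(s)$. Within a trial these terms telescope, except that a self-loop may raise $v(s')$ by up to $\alpha\rho_j$ before the next step. Hence $(1+\alpha)\sum_{j\le t}\rho_j\ge t-n(G_t+1)$. Finally, $\alpha\sum_j\rho_j$ is the total growth of the table, which is at most $kn(n+1)$. $\square$

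## 3 Main results

Suppose that every $\delta(s,a)$ is positive and that $\alpha$ is small. Each use of $a$ at $s$ then raises its entry by about $\alpha\delta(s,a)$. The learner keeps choosing the lowest entry, so all the entries at $s$ rise together. An action that costs half as much must therefore be used twice as often. This suggests defining the **harmonic policy**
$$\pi(a|s)=\frac{1}{Z(s)\,\delta(s,a)},\qquad Z(s)=\sum_a\frac1{\delta(s,a)}.$$
Its expected shaped cost at $s$ is the harmonic mean $H(s)=k/Z(s)$. Let $\tau(s)$ be the expected time for $\pi$ to reach the goal from $s$, and let $\tau_{\max}=\max_s\tau(s)$. These are finite because $\pi$ uses every action.

**Theorem 2** *Let a $k$-action goal task, possibly stochastic, and a potential be given. Suppose that $\delta(s,a)\ge\eta>0$ for all pairs, that $|\xi|\le\Delta$ for all possible transitions, and that $0\le\varepsilon\le k\min_{s,a}\pi(a|s)$. Then $\varepsilon$-greedy Q-learning and Sarsa both satisfy, for all $\alpha$ and all $t\ge1$,*
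$$\big|\tau(\bar s)\,\mathrm E[G_t]-t\big|\le K(\sqrt t+\alpha t^2),\qquad K=7nk\,\tau_{\max}\Delta/\eta.\tag{4}$$

In particular, the time per trial $t/\mathrm E[G_t]$ tends to $\tau(\bar s)$ when $t\to\infty$ and $\alpha t\to0$. The last step of the proof is borrowed from the analysis of rotor walks in [Holroyd and Propp, 2010].

**Proof:** Let $N(s)$ count the steps taken from $s$, and $N(s,a)$ those that used $a$. Let $X(s,a)$ be the sum of the shaped costs of the latter steps.

By induction, all entries of $x$ have magnitude at most $\alpha\Delta j$ after $j$ updates. So the $j$th update changes its entry by $\alpha\xi$, up to an error of $2\alpha^2\Delta(j-1)$. When an action is chosen, at most one update is outstanding. At each of the first $t$ choices, therefore,
$$|x(s,a)/\alpha-X(s,a)|\le D:=\Delta(1+\alpha t^2).$$

Fix $s$, and put $Y_a=X(s,a)-\sum_{a'}\pi(a'|s)X(s,a')$. A step from $s$ changes $Y_a$ by at most $\Delta$. Suppose that, given the past, this step uses $a$ with probability $p_a$. Since $\pi(a'|s)\delta(s,a')=1/Z(s)$ for every $a'$, the expected change is
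$$p_a\delta(s,a)-1/Z(s)=\delta(s,a)\,(p_a-\pi(a|s)).\tag{5}$$

If $Y_a>2D$, then $a$ does not have the smallest entry. In that case $p_a=\varepsilon/k$, and (5) is nonpositive. The function $\varphi(y)=((y-2D)^+)^2$ satisfies
$$\varphi(y+z)\le\varphi(y)+2(y-2D)^+z+z^2,$$
so $\mathrm E\,\varphi(Y_a)$ grows by at most $\Delta^2$ per step. After $t$ steps,
$$\mathrm E\,Y_a^+\le 2D+\Delta\sqrt t\le3\Delta(\sqrt t+\alpha t^2).$$

Summing (5) over time gives $\mathrm E\,Y_a=\delta(s,a)\big(\mathrm E N(s,a)-\pi(a|s)\mathrm E N(s)\big)$. Also $\sum_a\pi(a|s)Y_a=0$, and $Z(s)\le k/\eta$. Hence
$$\begin{aligned}\sum_a\big|\mathrm E N(s,a)-\pi(a|s)\mathrm E N(s)\big|&\le Z(s)\sum_a\pi(a|s)\,\mathrm E|Y_a|\\&=2Z(s)\sum_a\pi(a|s)\,\mathrm E\,Y_a^+\le\frac{6k\Delta}{\eta}(\sqrt t+\alpha t^2).\end{aligned}\tag{6}$$

Now add up $\tau(s)-\tau(s')$ over the first $t$ transitions. The sum telescopes to within $\tau_{\max}$ of $G_t\tau(\bar s)$. Its expectation is $\sum_{s,a}\mathrm E N(s,a)\,g(s,a)$, where $g(s,a)=\tau(s)-\mathrm E[\tau(s')\mid s,a]$. We have $|g|\le\tau_{\max}$ and $\sum_a\pi(a|s)g(s,a)=1$. So this expectation differs from $t$ by at most $n\tau_{\max}$ times the bound in (6), which gives (4). $\square$

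We now specialize to $\Phi=cV^*$. Say that $c$ is **efficient** on a family of tasks if there is a polynomial $p$ such that greedy Q-learning satisfies
$$\mathrm E[G_t]\ge t/p(n)-1$$
for every task in the family, every $t$, and *every* $\alpha\in(0,1]$. The bound (3) falls short of this, because it pays for values to propagate at rate $\alpha$.

**Corollary 3** *Fix $k$ and $0\le c<1$. If $\tau_{\max}$ is polynomially bounded on a family of deterministic $k$-action tasks, then $c$ is efficient on that family.*

**Proof:** We may take $\eta=1-c$ and $\Delta=n$, so $K$ is polynomially bounded. Let $t_0=\lceil16K^2\rceil$ and $t_1=\lfloor1/(4K\alpha)\rfloor$.

For $t_0\le t\le t_1$, (4) gives $\mathrm E[G_t]\ge t/(2\tau_{\max})\ge t/t_0$. Thus $t\le t_0(\mathrm E[G_t]+1)$ for all $t\le t_1$.

For $t>t_1$, the monotonicity of $G_t$ gives $1/\alpha<4K(t_1+1)\le8Kt_0(\mathrm E[G_t]+1)$. The initial residuals are at least $1-c$, so we may substitute this into (3). We obtain $t\le\big(n+16kn(n+1)Kt_0\big)(\mathrm E[G_t]+1)$. $\square$

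For $J\in\{1,2,\dots,\infty\}$, let $\mathcal D(k,J)$ be the family of deterministic $k$-action goal tasks in which no action increases $d$ by more than $J$. Taking $J=\infty$ imposes no restriction.

**Theorem 4** *Fix $k\ge2$, $J$, and $0<c<1$. Then $c$ is efficient on $\mathcal D(k,J)$ if and only if*
$$c\ \ge\ c^*:=1-\frac1k-\frac1{kJ}.$$
*More precisely:*

- *(Sufficiency) If $c\ge c^*$, then $\tau_{\max}\le kn^2$ throughout $\mathcal D(k,J)$, and $c$ is efficient.*
- *(Necessity) If $c<c^*$, there are a constant $\kappa>0$ and tasks $M_m\in\mathcal D(k,J)$ with $4m-1$ states, for all large even $m$, on which the zero potential is efficient but the following holds for $\Phi=cV^*$. For every $\alpha$, with probability at least $1-2^{1-m/2}$, the first trial of greedy Q-learning lasts at least $\kappa\min\{1/\alpha,\,2^{\kappa m}\}$ steps.*

Appendix A proves necessity.

**Proof (of sufficiency):** At a given state, let action $a$ change $d$ by $j_a\in[-1,J]$, so that $\delta(s,a)=1+cj_a$. Some action has $j_a=-1$, and $j/(1+cj)$ increases with $j$. The expected change in $d$ under $\pi$ is therefore
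$$\frac1{Z(s)}\sum_a\frac{j_a}{1+cj_a}\le\frac1{Z(s)}\left(\frac{k-1}{c+1/J}-\frac1{1-c}\right).$$
The right side is nonpositive exactly when $c\ge c^*$.

An action with $j_a=-1$ has the smallest shaped cost, and hence has probability at least $1/k$. Consider $f=2nd-d^2$, which lies in $[0,n^2]$. Its expected change in one step is $(2n-2d)\,\mathrm E[j]-\mathrm E[j^2]\le-1/k$. Optional stopping gives $\tau_{\max}\le kn^2$, and Corollary 3 applies. $\square$

Strictly above $1-1/k$, the harmonic policy is within a constant factor of optimal, even in stochastic tasks.

**Corollary 5** *Let $\Phi=cV^*$ with $1-1/k<c<1$. In every $k$-action goal task, the limiting time per trial in Theorem 2 satisfies*
$$\tau(\bar s)\le\frac{c}{1-k(1-c)}\,d(\bar s).$$
*The constant cannot be improved.*

**Proof:** Every action has $\delta\ge1-c$, with equality for an optimal action. Hence $H(s)\le k(1-c)$. Under $\pi$, the expected decrease in $d$ is $(1-H(s))/c$, and optional stopping gives the bound. Tightness is shown at the end of Appendix A. $\square$

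**Remark 1 (Inverse gap weighting):** For $\Phi=cV^*$ we have $\delta(s,a)=(1-c)+c\,(V^*(s)-Q^*(s,a))$. The harmonic policy thus has the form of the inverse-gap rules designed for bandit problems [Abe and Long, 1999, Foster and Rakhlin, 2020]. The factor $k$ arises for the same reason as there: each action, however bad, contributes equally to the expected shaped cost.

**Remark 2 (The halved potential):** The case $J=1$ includes every deterministic maze whose moves can be undone. For four actions and $J=1$, the threshold is exactly $1/2$.

At $c=1$, deterministic tasks present no difficulty. The entries $x(s,a)$ of optimal actions stay at zero, so a greedy learner tries each suboptimal action at most once. Stochastic tasks are different.

**Theorem 6** *Fix $\alpha\in(0,1]$, $\varepsilon\in(0,1/2]$ and $c\in(0,1]$. For all large $m$ there is a goal task $W_m$, with $O(m^9)$ states and at most $m$ actions per state, on which $\varepsilon$-greedy Q-learning behaves as follows. Each statement holds with probability $1-O(1/m)$, simultaneously at all times from the end of trial $m^8$ to the end of trial $2^m$.*

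- *(Unshaped) With $\Phi=0$, every policy that is greedy for the table is optimal.*
- *(Shaped) With any fixed $\Phi=-h$ satisfying $cd\le h\le d/c$, every such policy takes at least $1+c-O(1/m)$ times the optimal expected number of steps from $\bar s$.*

The proof is in Appendix B. Taking $c=1$ gives $\Phi=V^*$ exactly, and a ratio tending to 2. The values $\alpha=0.02$ and $\varepsilon=0.1$ used by Ng et al. are allowed.

The construction combines two known effects. One is the optimistic bias of a maximum over noisy estimates [Thrun and Schwartz, 1993]. The other is the exponential cost of random exploration against a drift [Whitehead, 1991].

A short route and a long route lead to the same final state, whose cost Q-learning underestimates. This error is common to both routes, so it does not mislead the unshaped learner. The shaped learner starts from the true costs, and sees the error as good news. The news travels back along the long route first. The learner then turns away from the short route, and stops visiting the states where it would discover its mistake.

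## 4 The grid-world revisited

Consider the $\ell\times\ell$ grid of [Ng et al., 1999], with start and goal in opposite corners. A move goes as intended with probability $0.8$, and otherwise in a random direction, which we take to be uniform. Their halved potential corresponds to $h=\frac58\times$ the Manhattan distance to the goal.

Suppose the intended move changes that distance by $j\in\{-1,0,1\}$, and let $\bar j$ be the average of $j$ over the four moves. Then $\delta=1+j/2+\bar j/8$, which gives the following harmonic means.

| Cell | Moves toward, blocked, away | $H$ (rounded) |
|---|---|---|
| Interior | 2, 0, 2 | 0.750 |
| Start corner | 2, 2, 0 | 0.597 |
| Side touching the start | 2, 1, 1 | 0.669 |
| Side touching the goal | 1, 1, 2 | 0.962 |
| Other two corners | 1, 2, 1 | 0.857 |

Under $\pi$, the expected decrease in $h$ is $1-H>0.03$ everywhere, so $\tau(\bar s)=O(\ell)$. All the $\delta$ lie in $[7/16,49/32]$. Hence $\pi(a|s)\ge1/14$, and Theorem 2 applies to Sarsa with $\varepsilon=0.1$.

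Without shaping, $\pi$ is the simple random walk. Its squared horizontal displacement grows by at most 1 per step in expectation, so $\tau(\bar s)\ge(\ell-1)^2$.

Thus, in the limit of Theorem 2, half of the potential already reduces the time per trial from at least quadratic to linear in $\ell$. This agrees with the report of Ng et al. that the gain grows with the grid. The error term in (4) is too large, however, to predict their numbers at $\alpha=0.02$.

## 5 Discussion and Conclusions

Every potential studied here preserves the optimal policy, and each $cV^*$ with $c>0$ even makes the optimal action the one with the best expected immediate reward. Neither property protects the learner. In deterministic tasks, a guarantee that is uniform in the learning rate requires a $1-1/k$ share of $V^*$. In stochastic tasks at a fixed learning rate, no positive multiple of $V^*$ is safe.

The two lower bounds have different scopes. Theorem 4 gives an exponential slowdown only when $\alpha$ is exponentially small, and (3) shows that this restriction is unavoidable. Theorem 6 holds at every fixed $\alpha$, but its tasks have one state with many actions and a rare, costly outcome. In terms of the number of states, its bound is $2^{\Omega(n^{1/9})}$ trials. We have not proved an analogue of Theorem 6 for Sarsa or for decreasing learning rates.

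## Appendix A: Proof of necessity

If $J=\infty$, replace it by a finite $J$ for which $c<c^*$ still holds. This inequality is equivalent to
$$(k-1)J(1-c)>1+cJ.\tag{7}$$

The task $M_m$ has states $1,\dots,2m$, goal $0$, start $m$, and $2m-1$ further states forming a one-way path.

- For $1\le i<m$, action 1 leads to $i-1$, and all other actions lead to $\min\{i+J,m\}$.
- For $m\le i<2m$, action 1 leads to $i-1$, action 2 leads to $i+1$, and any others stay at $i$.
- From $2m$, all actions advance along the one-way path, which reaches the goal in $2m$ steps.

Then $d(i)=i$, and $M_m\in\mathcal D(k,J)$. The potential will be strong enough to keep the learner from climbing to $2m$, but too weak to bring it down to $0$.

**The unshaped learner.** For $\Phi=0$ the harmonic policy is uniform. By (7), $(k-1)J\ge2$. Ignoring the truncation at $m$, the walk on $\{1,\dots,m-1\}$ therefore has upward drift at least $1/k$. So it leaves this set in $O(m)$ expected steps.

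Count each excursion below $m$ as one move, which either returns to $m$ or ends the trial. What remains is a lazy symmetric walk, which ends or reaches $2m$ in $O(m^2)$ expected moves. Thus $\tau_{\max}=O(m^3)$, and the zero potential is efficient by Corollary 3.

**The shaped learner.** All shaped costs lie in $[1-c,\Delta]$, where $\Delta=1+cJ$. By (7), and since $c>0$, we can fix $\beta\in(0,1-c)$ so small that
$$\lambda=\frac{(k-1)J(1-c-\beta)}{1+cJ+\beta}>1,\qquad\mu=\frac{1+c-\beta}{1-c+\beta}>1.$$

Suppose the first trial has length $T\le\beta/(\alpha\Delta)$, and let $N(s,a)$ count the uses of each pair in it. All entries of $x$ stay in $[0,\beta]$. So every update of $(s,a)$ adds between $\alpha(\delta(s,a)-\beta)$ and $\alpha(\delta(s,a)+\beta)$. When $a$ was last chosen at $s$, its entry was the smallest there. Hence, for every other action $a'$,
$$(N(s,a)-1)(\delta(s,a)-\beta)\le N(s,a')(\delta(s,a')+\beta).\tag{8}$$

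*Case 1: the trial ends through state 1.* Let $g_i=N(i,1)-1$, and for $i<m$ let $b_i$ count the uses of the other actions at $i$. For $i\le m$, the cut between $i-1$ and $i$ is crossed once more downward than upward. Together with (8), this gives
$$g_i=\sum_{j=\max\{1,i-J\}}^{i-1}b_j,\qquad b_j\ge\frac\lambda J\,g_j.$$

Suppose $b_j\ge1$ for some $j\le m/2$. Then $g_{j+1},\dots,g_{j+J}\ge1$, and each later $g_i$ is at least $\lambda$ times the average of the preceding $J$. By induction, $g_i\ge\lambda^{\lfloor(i-j-1)/J\rfloor}$ for $j<i\le m$. So $T\ge g_m\ge\lambda^{m/(2J)-1}$.

Otherwise, action 1 was the first choice at each of the states $1,\dots,m/2$. On a first visit all entries are tied, so this event has probability at most $2^{-m/2}$.

*Case 2: the trial ends through state $2m$.* Let $r_i=N(i,2)-1$. For $m<i<2m$, the same cut argument and (8) give
$$r_{i-1}=N(i,1)\ge\mu r_i.$$
If $N(i,1)\ge1$ for some $i$ with $3m/2\le i<2m$, then $T\ge r_m\ge\mu^{m/2-1}$.

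Otherwise, action 2 was used before action 1 at each of these $m/2$ states. The two entries are tied until one of them is used, so this event also has probability at most $2^{-m/2}$.

Thus, with probability at least $1-2^{1-m/2}$,
$$T\ge\min\{\beta/(\alpha\Delta),\ \lambda^{m/(2J)-1},\ \mu^{m/2-1}\}.$$
This is the stated bound, for a suitable $\kappa$.

To see that $c$ is not efficient, take $\alpha=2^{-\kappa m}$ and $t=\lceil\kappa2^{\kappa m}\rceil-1$. Then $\mathrm E[G_t]\le t\,2^{1-m/2}$. For any polynomial $p$, this is less than $t/p(n)-1$ once $m$ is large. $\square$

**Tightness in Corollary 5.** Let $c>1-1/k$, fix a finite $J$, and move the start of $M_m$ to $m/2$. Below $m-J$, the harmonic policy takes independent, identically distributed steps with mean $-(1-H_J)/c<0$, where
$$H_J=k\Big/\Big(\frac1{1-c}+\frac{k-1}{1+cJ}\Big).$$
By the law of large numbers, with probability tending to 1 as $m\to\infty$, the walk stays below $m-J$ and needs at least $(1-o(1))\,c\,d(\bar s)/(1-H_J)$ steps. Finally, $H_J\to k(1-c)$ as $J\to\infty$. $\square$

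## Appendix B: Proof of Theorem 6

Throughout, $m$ is large, implied constants may depend on $\alpha,\varepsilon,c$, and we use the table $q$ of (2). Let
$$L=m^2,\qquad C=\lceil(L+8m+17)/c\rceil,\qquad B=(C-1)m^4,\qquad\theta=m^{-3}.$$

A *track* of length $l$ consists of one action followed by $l-1$ private single-action states. It reaches its destination in exactly $l$ steps.

The task $W_m$ has *junctions* $0,\dots,m$, each with the two actions *up* and *down*. Junction 0 is the start.

- At $i<m$, *up* is a track of length 8 to $i+1$. At $i>0$, *down* is a track of length 8 to $i-1$.
- At 0, *down* is a track of length $L$, the *detour*, to a state $u$.
- At $m$, *up* leads to one of $m^9$ *doors*, chosen uniformly. We call a use of this action an *exit*. Each door has one action, which leads to $u$.
- State $u$ has $m$ identical actions. Each reaches the goal with probability $1-m^{-4}$. Otherwise it *falls* onto a path of single-action states, from which the goal is $B$ more steps away.

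Every trial visits $u$ exactly once, and $d(u)=C$. Always choosing *up* is optimal, and costs $8m+2+C$. Taking the detour costs $L+C$. The ratio of these costs is $1+c-O(1/m)$.

We first bound the table. Let $\bar q$ be the optimal cost table of the variant in which $u$ always falls. Both learners start with $0\le q\le\bar q/c$, and every update preserves this. So all entries are $O(m^6)$. Since $(1-\alpha)^m\,O(m^6)\le\theta$, we have the following fact.

> (∗) If the last $m$ targets of a pair were all at most $y$, its entry is at most $y+\theta$.

**Lemma 7** *With probability $1-o(1/m)$, we have $v(u)\le1+\theta$ from the end of trial $m^3$ to the end of trial $2^m$. For the unshaped learner, this holds from the beginning.*

**Proof:** Consider a window of $m^3$ consecutive trials. In each trial, whatever the past, a given action at $u$ is chosen with probability at least $\varepsilon/m$. By the Chernoff bound, it is chosen fewer than $m$ times with probability at most $e^{-\varepsilon m^2/8}$. The window contains $m$ or more falls with probability at most $(m^3\cdot m^{-4})^m=m^{-m}$.

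Take a union bound over the $m$ actions and the at most $2^m$ windows. With probability $1-o(1/m)$, every window has an action that is used at least $m$ times and never falls. Its targets in the window all equal 1, so (∗) applies at the window's end. For the unshaped learner, the action that never falls in the first window has entry at most 1 throughout that window. $\square$

### B.1 The shaped learner

*Lower bounds on the table.* Put $\hat v(u)=1$ and $\hat v(i)=L+1+8i$. For a pair on a track, let $\hat q$ be the number of steps left on the track plus $\hat v$ of its destination. Also let $\hat q(u,\cdot)=1$ and $\hat q(m,\mathit{up})=\hat v(m)+16$. Then at every junction,
$$\hat q(i,\mathit{down})=\hat v(i),\qquad\hat q(i,\mathit{up})=\hat v(i)+16.$$

All these numbers are at most $cC$, whereas $h\ge cC$ at the junctions, track states, doors and $u$. An exit through a previously unused door has target at least $cC$. Targets at $u$ are at least 1. By induction on the updates,
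$$q\ge\hat q\quad\text{as long as no door has been entered twice.}\tag{9}$$

*Upper bounds on the table.* Say that junction 0 is *closed* once the detour has been traversed $mL$ times after trial $m^3$. Say that junction $i\ge1$ is closed once its *down* track has been traversed $8m$ times after junction $i-1$ closed.

On the event of Lemma 7, apply (∗) to the pairs of the descending route, working backward from $u$. Every $m$ traversals of a track bound one more of its pairs, and each pair adds an error of $\theta$. So, until the end of trial $2^m$, a closed junction satisfies
$$q(i,\mathit{down})\le\hat v(i)+(L+8m+1)\theta<\hat v(i)+1.\tag{10}$$
While (9) and (10) hold, *down* is the only greedy action at a closed junction.

*Exits before all junctions close.* Each visit to a junction uses *down* with probability at least $\varepsilon/2$. So junction 0 closes after $O(m^3)$ trials in expectation, and each trial has at most one exit.

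Between the closings of $i-1$ and $i$, the expected number of visits to $i$ is at most $16m/\varepsilon$. The learner passes every junction between two exits. So the number of exits in this period exceeds the number of visits to $i$ by at most one.

The expected number of exits before all junctions are closed is thus $O(m^3)$. By Markov's inequality and the birthday bound, the following all hold with probability $1-O(1/m)$:

- junction 0 is closed by trial $m^4$;
- at most $m^4$ exits occur before all junctions are closed;
- no door is repeated among the first $m^4+1$ exits.

*Exits afterward.* The trial in which the last junction closes contributes at most one more exit. Suppose that a later trial, among the first $2^m$, contains an exit, and consider the first such trial. On the events above and that of Lemma 7, (9) and (10) hold until this exit is chosen. So in this trial the learner climbs from 0 to the exit although *up* has probability $\varepsilon/2\le1/4$ at every choice.

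By the gambler's ruin formula, a given trial contains such a climb with probability at most $3^{-m}$. Over $2^m$ trials, the probability is at most $(2/3)^m$.

Hence, with probability $1-O(1/m)$, no door is repeated through trial $2^m$, and (9) remains in force. From the end of trial $m^4$ until then, every greedy policy takes the detour. This proves the second statement of Theorem 6.

### B.2 The unshaped learner

Modify the process so that updates read $\min\{v(u),2\}$ in place of $v(u)$. By Lemma 7, with probability $1-o(1/m)$ this changes nothing in the first $2^m$ trials. In the modified process, the entries of the doors lie in $[0,3]$.

*A monotone comparison table.* Keep a second table $\underline q$ on the junction and track pairs, with minima $\underline v$. It starts at zero and is updated on the same steps as $q$, but it treats $u$ and the doors as the goal. By induction,
$$\underline q\le q\le\underline q+3.\tag{11}$$

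The table $\underline q$ follows (2) on a deterministic task, so Lemma 1 applies to it. It is nondecreasing, has nonnegative residuals, and is bounded by the optimal cost table $q^\circ$ of that task. Here
$$q^\circ(i,\mathit{up})=8(m-i)+1,\qquad q^\circ(i,\mathit{down})\ge q^\circ(i,\mathit{up})+16,\qquad q^\circ\le L.$$

Call a residual of $\underline q$ *large* if it exceeds $1/L$, and call a step large if it updates a pair with a large residual. A large step adds more than $\alpha/L$ to one of $O(m^2)$ entries, each of which is at most $L$. So there are $O(m^6)$ large steps in all.

Suppose that at some moment no residual is large. Start from any pair and then follow the smallest entries of $\underline q$. The entries fall by at least $1-1/L$ per step, so $\underline q\ge(1-1/L)q^\circ\ge q^\circ-1$. This bound persists, by monotonicity. From then on, (11) gives
$$q(i,\mathit{down})\ge q^\circ(i,\mathit{up})+15>q(i,\mathit{up})$$
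at every junction, so every greedy policy is optimal. It remains to show that such a moment comes soon.

*Drift.* A *move* runs from one arrival at a junction to the next. The start of a new trial counts as an arrival at 0. We claim that, from any arrival, the expected number of moves until an exit or a large step is at most $8m+5$.

Let $U\in[0,8m+1]$ be the value of $\underline v$ at the current junction $i$. Consider a move, using action $a$, that contains neither an exit nor a large step.

- Suppose it leads to a neighboring junction $j$. The residuals on the track from $j$ back to $i$ are nonnegative, so $U$ rises by at most 8. The absence of large steps gives $\underline q(i,a)\ge7+\underline v(j)$ at the start of the move. If $a$ is greedy for $q$, then (11) gives $\underline q(i,a)\le U+3$, so $U$ falls by at least 4.
- Suppose it takes the detour. The absence of large steps gives $\underline q(0,\mathit{down})\ge L-1>\underline q(0,\mathit{up})+3$. So the action is not greedy for $q$, and $U=\underline q(0,\mathit{up})$ is unchanged.

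Stop at the first move containing an exit or a large step, and count that move as lowering $U$ by 4. A greedy action is chosen with probability at least $3/4$. So the expected change in $U$ per move is at most $\frac34(-4)+\frac14\cdot8=-1$. Since $U\ge-4$, optional stopping proves the claim.

*Conclusion.* Suppose that some pair has a large residual at the start of a move. The residual stays large until that pair is updated. Let $(i,a)$ be the junction action whose move contains the pair.

The learner visits $i$ between any two exits. By the claim, it therefore makes a large step or arrives at $i$ within $O(m)$ expected moves. At $i$ it chooses $a$ with probability at least $\varepsilon/2$. So a large step occurs within $O(m)$ expected moves.

There are only $O(m^6)$ large steps, so the expected number of moves until no residual is large is $O(m^7)$. Each trial contains at least one move. By Markov's inequality, that moment comes by the end of trial $m^8$ with probability $1-O(1/m)$. This proves the first statement of Theorem 6. $\square$
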